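\documentclass[12pt]{article}

\usepackage[margin=1in, letterpaper]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\title{On the Impossibility of Generic Universal Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\N}{\mathsf{N}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\maketitle

\begin{abstract}
Cotler and Rezchikov conjectured that a $C^\infty$-generic dynamical system cannot robustly simulate a universal Turing machine. They proved this for constant slowdown and a restricted class of decoders. We prove the conjecture on closed manifolds of every dimension, for all of their decoders and every polynomial slowdown. We also remove the bound on the slowdown under either of two further hypotheses. There are three independent obstructions.
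\begin{enumerate}
    \item \textbf{Combinatorial Obstruction:} With polynomial slowdown, a generic map cannot follow even one infinite, non-repeating computation.
    \item \textbf{Computability Obstruction:} With arbitrary slowdown and any computable bound on decoding time, it cannot simulate a machine that contains all others as sub-machines.
    \item \textbf{Geometric Obstruction:} With any slowdown that depends only on the configuration, it cannot maintain infinitely many halting configurations.
\end{enumerate}
A quantitative form of the third obstruction applies to almost every choice of weights in a recurrent neural network. The conjecture allows the decoder only computable constants, and we show that this matters: with one arbitrary real constant and no time bounds, universal maps are locally generic on the two-sphere.
\end{abstract}

\section{Introduction}

Smooth maps and recurrent neural networks can be designed to simulate universal Turing machines \cite{moore91,siegelmann}. Moore conjectured that in finite dimensions this ability is neither stable nor generic \cite{moore98}. Cotler and Rezchikov gave the question a precise form. In their \emph{computational dynamical systems} (CDSs), each configuration of a machine is represented by a region of phase space, and a program called the decoder recognizes these regions. They constructed a robustly universal diffeomorphism of the disk, and conjectured that a $C^\infty$-generic map cannot be extended to a robustly Turing-universal CDS \cite[Conjecture 1.9]{cr}.

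The difficulty is that generic $C^\infty$ dynamics is poorly understood. No general closing lemma is available to us, and there may be infinitely many attractors. We avoid describing the dynamics at all. We fix an arbitrary continuous map, apply a small change of coordinates from a finite-dimensional family, and show that the simulation typically breaks. The argument has three pillars.
\begin{enumerate}
    \item \textbf{Pillar 1: Counting Visits.} If an infinite computation survived all small changes of coordinates, its perturbed copies could be chained together. Some orbit would then make more visits to a compact set than it has time for.
    \item \textbf{Pillar 2: Separating Loops from Escapes.} Looping configurations must meet the supports of invariant measures. Stability keeps non-repeating configurations a fixed distance from those supports. Measuring that distance would solve an undecidable problem.
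    \item \textbf{Pillar 3: Small Traps.} Infinitely many halting configurations require trapping regions of arbitrarily small volume. A small region rarely remains trapping when it is moved.
\end{enumerate}
The main result is Theorem \ref{thm:main}. Section \ref{sec:remaining} lists the cases it leaves open.

\section{Related Work}

The theme comes from Yao \cite{yao}, who argues that a universal approximator cannot be both useful and stable. That paper proposes to study a typical member of a function space, to pass between function space and parameter space, and to play a bound forced by usefulness against a bound forced by stability. Our treatment of universal computation has parallels to these steps, and follows that paper in asking about almost every network. We use none of the statements of \cite{yao}.

The closest results are those of Cotler and Rezchikov \cite{cr}. They exclude Axiom A diffeomorphisms and maps that preserve a finite measure of full support. For generic maps, their Theorem 4.15 requires constant slowdown and a strong additional assumption on the decoder. Our Lemma \ref{lem:measures} adapts their observations that a loop produces a trapping region and that an infinite run conflicts with an invariant measure. Other limits on analog computation assume fresh noise at every step \cite{asarin,bournez,maass}, whereas our systems are deterministic. Rojas and Yampolsky \cite{rojas} study how often computational power occurs in the logistic family, under a different notion of simulation.

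Three tools have classical origins. Finite-dimensional probes of a function space come from the theory of prevalence \cite{hunt}. Our count of visits is a finite-time form of the theory of weakly wandering sets \cite{hajian}. The map $\pi$ in Section \ref{sec:geometric} is modeled on the Ellis semigroup \cite{ellis}.

\section{The Generic Non-Universality Theorem}

\subsection{Computational Dynamical Systems}

Let $M\subset\R^k$ be a closed smooth manifold of dimension $d\ge1$, defined by polynomial equations and inequalities with computable coefficients. Distances are Euclidean. Interiors, boundaries and volumes are taken in $M$. A property is \emph{generic} if it holds outside a meagre set.

A Turing machine is a map $\T:S\to S$ on finite configurations, with $|\T(s)|\le|s|+O(1)$. Halting configurations are fixed points. We call $s$ \emph{looping} if it is periodic with least period at least two, and \emph{escaping} if its forward orbit is infinite. Every universal machine has an escaping configuration, since otherwise its halting problem would be decidable.

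We recall what we need from \cite[Definitions 1.1 and 1.3]{cr}. A \emph{decoder} is a partial map $\mathcal D$ from $M$ to $S$, computed by a Blum--Shub--Smale program with finitely many computable real constants. When its output is $s$, it runs in time $O(t(|s|))$. The \emph{cells} are the sets $C_s=\mathcal D^{-1}(s)$. In a \emph{robust CDS} for a map $f$ and a machine $\T$, each cell is nonempty and is the closure of its interior, and each connected component $K$ of $C_s$ has a \emph{slowdown} $\tau(K)\ge1$ with
\begin{equation}\label{eq:sim}
f^{\tau(K)}(K)\subset C_{\T(s)}.
\end{equation}
We then say that $f$ \emph{simulates} $\T$ on the cells. A CDS also has an encoder, which selects an interior point of each cell. Our obstructions do not use it.\footnote{The definition in \cite{cr} formally permits $\tau=0$, which is possible only at fixed configurations. Only part (iii) of Theorem \ref{thm:main} and its quantitative form use fixed configurations. They need $\tau\ge1$ there, as does \cite[Theorem 1.8]{cr}.}

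The slowdown is \emph{polynomial} if there is an integer $b$ with $\tau(K)\le b(1+|s|)^b$ for all components $K\subset C_s$. It is \emph{synchronous} if $\tau(K)$ depends only on $s$.

A machine $\N$ is a \emph{sub-machine} of $\T$ if there is a computable injection $\iota$ of configurations such that each $\iota(\N(u))$ equals $\T^j(\iota(u))$ for some $j\ge1$. A universal machine that stores a program and its current configuration, and erases its scratch work after each simulated step, contains every machine in this sense.

\begin{lemma}[Structure of Cells]\label{lem:cells}
There are countably many decoders. Each cell has finitely many components and a boundary of volume zero. If $t$ is computable, there is an algorithm that takes $s$ and a rational $\eps>0$ and returns a finite subset of $\mathbb Q^k$ within Hausdorff distance $\eps$ of $C_s$.
\end{lemma}

\begin{proof}
There are countably many programs and computable constants. Unrolling the program for $O(t(|s|))$ steps shows that $C_s$ is semialgebraic, which gives the second claim.

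If $t$ is computable, the unrolling produces from $s$ a formula for $C_s$. Its coefficients lie in $\mathbb Q[c]$, where $c$ lists the constants of the program and of $M$. The sign of $p(c)$ is decidable for rational polynomials $p$. Indeed, those that vanish at $c$ form a fixed, finitely generated ideal, in which membership is decidable, and a nonzero value can be approximated until its sign is known. By Tarski's quantifier elimination we can therefore decide which cubes of a fine rational grid meet $C_s$. We return their centers.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Generic Non-Universality]\label{thm:main}
Let $1\le r\le\infty$, and let $\mathcal F$ be $\Diff^r(M)$ or $C^r(M,M)$. A generic $f\in\mathcal F$ belongs to no robust CDS of any of the following kinds.
\begin{enumerate}
    \item[(i)] The machine has an escaping configuration, and the slowdown is polynomial.
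    \item[(ii)] The machine contains every Turing machine as a sub-machine, and $t$ is computable.
    \item[(iii)] The machine has infinitely many periodic configurations, such as halting ones, and the slowdown is synchronous.
    \item[(iv)] The machine has an escaping configuration, and $\mathcal F=\Diff^1(M)$.
\end{enumerate}
Except as stated, $\tau$ and $t$ are unrestricted.
\end{theorem}

Cotler and Rezchikov speak of Turing universality once bounds on $\tau$ and $t$ are imposed, and give linear bounds as their example. Part (i) proves their conjecture for every universal machine, every polynomial bound on $\tau$, and every $t$.

\subsection{From Parameter Space to Function Space}

The arguments below apply to $X=M$. They also apply to $X=\R^d$ when the cells have bounded union, with Lemma \ref{lem:cells} unchanged. In both cases $\Lambda\subset X$ denotes a compact set containing all the cells.

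For $a=(L,v)$, with $L$ a square matrix and $v$ a vector, put
\[
h_a(x)=\Pi(x+Lx+v),\qquad f_a=h_a^{-1}\circ f\circ h_a .
\]
If $X=M$, then $\Pi$ is the nearest-point projection onto $M$, and $a$ ranges over an open ball $P$ about $0$ so small that every $h_a$ is a smooth diffeomorphism. If $X=\R^d$, then $\Pi$ is the identity, and $P$ is the set where $I+L$ is invertible. The map $f_a$ simulates $\T$ on the cells $C_s$ exactly when $f$ does so on the cells $h_aC_s$.

For $z\ne w$, the map $a\mapsto(h_az,h_aw)$ is a submersion, because it is a surjective affine map followed by $\Pi\times\Pi$. Moreover $\partial_a(h_a^{-1}y)=-Dh_a(w)^{-1}\partial_ah_a(w)$ at $w=h_a^{-1}y$. Hence the following maps are submersions, and in particular are open:
\begin{equation}\label{eq:open}
\begin{gathered}
a\mapsto h_az,\qquad a\mapsto h_a^{-1}y,\qquad a\mapsto(h_a^{-1}x,h_a^{-1}y)\ \text{ for } x\ne y,\\
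a\mapsto(h_az,h_a^{-1}y)\ \text{ where } h_az\ne y .
\end{gathered}
\end{equation}

\begin{lemma}[Transfer of Genericity]\label{lem:transfer}
Let $\mathcal X\subset\mathcal F$ be Borel. If $\{a\in P:f_a\in\mathcal X\}$ is meagre for generic $f$, then $\mathcal X$ is meagre.
\end{lemma}

\begin{proof}
The Kuratowski--Ulam theorem \cite{kechris} says that a Borel subset of a product of Polish spaces is meagre if and only if its generic section is meagre. So $\{(f,a):f_a\in\mathcal X\}$ is meagre. Taking sections in the other direction, $\{f:f_a\in\mathcal X\}$ is meagre for some $a$. The map $f\mapsto f_a$ is a homeomorphism of $\mathcal F$.
\end{proof}

There are countably many pairs of a machine and a decoder, so we may fix one pair. The maps that simulate the machine on these cells, with any of the types of slowdown above, form a Borel set. This is because each inclusion \eqref{eq:sim} with a given exponent is a closed condition. It remains to fix $f$ and show that the successful parameters $a$ form a meagre set.

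\subsection{The Combinatorial Proof}

\begin{theorem}[Instability of an Infinite Run]\label{thm:count}
Let $f:X\to X$ be continuous, let $\T$ have an escaping configuration, and fix an integer $b\ge1$. Let $G$ be the set of $a$ for which $f_a$ simulates $\T$ with $\tau(K)\le b(1+|s|)^b$. Then $G$ is nowhere dense.
\end{theorem}

\begin{proof}
Each component has finitely many admissible exponents, so $G$ is closed. Suppose that it contains a nonempty open set $V$. Let $s_0,s_1,\dots$ be an infinite orbit of $\T$, and let $\Gamma$ be the closure of $\bigcup_nC_{s_n}$.
\begin{enumerate}
    \item \textbf{Following a component.} Let $a\in V$, let $K$ be a component of $C_{s_n}$, and let $m\ge1$. A connected subset of a cell lies in one component, so \eqref{eq:sim} can be iterated. This gives times $t_1<\dots<t_m\le B(n+m)^{b+1}$ with
    \[
    f^{t_j}(h_aK)\subset h_aC_{s_{n+j}}\qquad(1\le j\le m).
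    \]
    The constant $B$ depends only on $\T$, $s_0$ and $b$.

    \item \textbf{Covering.} Let $x=h_ap$ with $a\in V$ and $p\in\Gamma$. By \eqref{eq:open}, the set $\{h_{a'}^{-1}x:a'\in V\}$ is a neighborhood of $p$. It therefore meets the interior of some $C_{s_n}$. So $x\in h_{a'}(\Int K)$ for some $a'\in V$ and some component $K$ of $C_{s_n}$.

    Choose $a_0\in V$ and put $Y_0=h_{a_0}\Gamma$. Given the compact set $Y_i$, cover it by finitely many such sets $h_{a'}(\Int K)$, say $c_i$ of them. Let $Y_{i+1}$ be the union of the sets $h_{a'}\Gamma$ over the parameters used. Continue up to $Y_J$, where $J=b+2$.

    \item \textbf{Multiplying visits.} Let $m$ exceed every index $n$ used in these covers, and put $\theta=B(2m)^{b+1}$. Let $N_i(H)$ be the largest number of visits that an $f$-orbit makes to $Y_i$ at times in $[0,H]$.

    An orbit attaining this number visits one member $h_aK$ of the cover at a set $U$ of at least $N_i(H)/c_i$ times. For $u\in U$ and $1\le j\le m$, it lies in $h_aC_{s_{n+j}}\subset Y_{i+1}$ at time $u+t_j$. These cells are disjoint, so the time $u+t_j$ determines $j$ and then $u$. Therefore
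    \[
    N_{i+1}(H+\theta)\ge\frac m{c_i}\,N_i(H).
    \]
\end{enumerate}
Since $N_0(0)=1$, we obtain
\[
\frac{m^{b+2}}{c_0\cdots c_{J-1}}\le N_J(J\theta)\le JB(2m)^{b+1}+1 .
\]
The numbers $c_i$ do not depend on $m$, so this fails for large $m$.
\end{proof}

Taking the union over $b$ and applying Lemma \ref{lem:transfer} proves part (i).

\subsection{The Computability Proof}

Let $Z$ be the closure of the union of the supports of all $f$-invariant Borel probability measures.

\begin{lemma}[Cells and Invariant Measures]\label{lem:measures}
Suppose that $f$ is continuous and $f_a$ simulates $\T$. If $s$ is looping, then $h_aC_s$ meets $Z$. If $s$ is escaping, then $h_a(\Int C_s)$ misses $Z$.
\end{lemma}

\begin{proof}
Send each component $K$ of a cell to the component containing $f_a^{\tau(K)}(K)$. Starting from a component $K_0$ of $C_s$, we obtain a sequence $K_0,K_1,\dots$.

If $s$ is looping, some component $K$ of $C_s$ occurs twice in the sequence. Then $f^q(h_aK)\subset h_aK$ for some $q\ge1$. By the Krylov--Bogolyubov theorem, $h_aK$ carries an $f^q$-invariant probability measure $\nu$. The measure $\frac1q\sum_{i<q}f^i_*\nu$ is $f$-invariant and gives $h_aK$ positive mass.

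If $s$ is escaping, the $K_j$ are pairwise disjoint. For any invariant probability measure $\mu$, the numbers $\mu(h_aK_j)$ are nondecreasing and summable, so they vanish. Thus the open set $h_a(\Int C_s)$ is null for every $\mu$, and it misses $Z$.
\end{proof}

\begin{lemma}[Uniform Separation]\label{lem:separation}
Let $f$ be continuous, and let $G$ be the set of $a$ for which $f_a$ simulates $\T$ with some slowdown. Suppose that $G$ is dense in a nonempty open set $V$. Choose $a_0\in G\cap V$ and put $Y=\Lambda\cap h_{a_0}^{-1}Z$. Then every looping cell meets $Y$, and there is $\delta>0$ such that every escaping cell has distance at least $\delta$ from $Y$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:measures}. The set $W=\{h_a^{-1}z:a\in V,\ z\in Z\}$ is open by \eqref{eq:open}, and it contains the compact set $Y$. So it suffices to show that escaping cells miss $W$.

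If $C_s$ meets $W$, then so does its interior. For some $z\in Z$, the set of $a\in V$ with $h_a^{-1}z\in\Int C_s$ is then open and nonempty, and so it meets $G$. By Lemma \ref{lem:measures}, $s$ is not escaping.
\end{proof}

\begin{theorem}[Instability with Arbitrary Slowdown]\label{thm:diagonal}
Let $f:X\to X$ be continuous. Suppose that $\T$ contains every Turing machine as a sub-machine and that $t$ is computable. Then the set of $a$ for which $f_a$ simulates $\T$ is nowhere dense.
\end{theorem}

\begin{proof}
Let $\varphi_e$ be the $e$th partial computable function. Consider a machine $\N$ that starts in a configuration $u_e$ holding the number $e$, keeps a copy of $e$, and computes $\varphi_e(e)$. If the result is $0$, it erases its work and returns to $u_e$. If the result is $1$, it writes an ever longer string of ones. Put $s_e=\iota(u_e)$. Then $s_e$ is computable from $e$. It is looping if $\varphi_e(e)=0$ and escaping if $\varphi_e(e)=1$.

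Suppose that the theorem fails. Take $Y$ and a rational $\delta$ from Lemma \ref{lem:separation}. Fix a finite set $Y'$ of rational points within Hausdorff distance $\delta/5$ of $Y$. These are finite data, so they can be written into a program even if $f$ is not computable.

On input $e$, our program uses Lemma \ref{lem:cells} to find a finite set $C'$ within Hausdorff distance $\delta/5$ of $C_{s_e}$. It outputs $1$ if $\dist(C',Y')<\delta/2$, and $0$ otherwise. It always halts. It outputs $1$ when $s_e$ is looping and $0$ when $s_e$ is escaping. If $e$ is the index of this program, then $\varphi_e(e)=0$ implies $\varphi_e(e)=1$, and conversely. This is a contradiction.
\end{proof}

With Lemma \ref{lem:transfer}, this proves part (ii).

\begin{proof}[Proof of part (iv)]
By Pugh's general density theorem \cite{pugh}, the periodic points of a generic $f\in\Diff^1(M)$ are dense in its nonwandering set. For such $f$, the set $Z$ contains every $\omega$-limit point.

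Suppose that the set $G$ of Lemma \ref{lem:separation} is somewhere dense. An $f_{a_0}$-orbit that starts in an escaping cell visits escaping cells at arbitrarily late times. Any accumulation point of these visits lies in $Y$, which contradicts the separation. So $G$ is nowhere dense, and Lemma \ref{lem:transfer} applies.
\end{proof}

\subsection{The Geometric Proof}\label{sec:geometric}

Call a nonempty compact set $R$ a \emph{trap} for $f$ if $f^q(R)\subset R$ for some $q\ge1$. Write
\[
A(C)=\{a\in P: h_aC\text{ is a trap for } f\}.
\]
If $f_a$ simulates $\T$ synchronously, then $a\in A(C_s)$ for every periodic $s$.

The exponent $q$ depends on $s$ and $a$, and it may be arbitrarily large. One map handles all exponents at once. If the sequence $(f^{n!}(x))_n$ is bounded, let $\pi(x)$ be one of its accumulation points. Otherwise let $\pi(x)=x$. We can take $\pi$ to be Borel. Indeed, the set of accumulation points meets a compact set $F$ exactly when $\liminf_n\dist(f^{n!}(x),F)=0$. This is a Borel condition, so the Kuratowski--Ryll-Nardzewski selection theorem \cite{kechris} applies. Since $q$ divides $n!$ for $n\ge q$, every compact $R$ satisfies
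\begin{equation}\label{eq:pi}
f^q(R)\subset R\ \text{ and }\ f^q(x)\in R\quad\Longrightarrow\quad\pi(x)\in R .
\end{equation}
In particular, $\pi$ maps every trap into itself.

\begin{theorem}[Instability of Small Traps]\label{thm:traps}
Let $f:X\to X$ be continuous, with $\Fix(f^q)$ nowhere dense for every $q\ge1$. If $C_1,C_2,\dots$ are distinct cells, then $G=\bigcap_iA(C_i)$ is meagre.
\end{theorem}

\begin{proof}
The set $G$ is Borel. If it is not meagre, it is residual in a nonempty open set $V$. The cells are disjoint subsets of $\Lambda$, so $\vol C_i\to0$, and $\partial C_i\ne\emptyset$ for large $i$. After passing to a subsequence, choose $z_i\in\partial C_i$ with $z_i\to p$. The set $O=\{h_ap:a\in V\}$ is open.
\begin{enumerate}
    \item \textbf{The map $\pi$ fixes every point of $O$.} Suppose that $x\in O$ and $y=\pi(x)\ne x$. By \eqref{eq:open}, the image of $V$ under $a\mapsto(h_a^{-1}x,h_a^{-1}y)$ contains a product $O_1\times O_2$ of nonempty open sets with $p\in O_1$. For large $i$, both $O_1\cap\Int C_i$ and $O_2\setminus C_i$ are open and nonempty. Hence $x\in h_aC_i$ and $y\notin h_aC_i$ for a nonempty open set of $a\in V$. One such $a$ lies in $G$, contrary to \eqref{eq:pi}.

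    \item \textbf{The map $\pi$ moves some point of $O$.} Fix $i$ so large that the open set $\{a\in V:h_az_i\in O\}$ is nonempty. By Baire's theorem, it has a nonempty open subset $V'$ on which $f_a^q(C_i)\subset C_i$ holds with a single $q$. Since $\Fix(f^q)$ is nowhere dense, we can choose $a\in V'$ such that $x=h_az_i$ and $y=f^q(x)$ are distinct.

    Let $a'$ vary in $V'$ subject to $h_{a'}z_i=x$. The points $h_{a'}^{-1}y=f_{a'}^q(z_i)$ all lie in $C_i$, and by \eqref{eq:open} they fill a neighborhood of $f_a^q(z_i)$. Thus $f_a^q(z_i)\in\Int C_i$. As $z_i\in\partial C_i$, there is $z\notin C_i$ near $z_i$ with $f_a^q(z)\in C_i$ and $h_az\in O$. By \eqref{eq:pi}, $\pi(h_az)\in h_aC_i$. So $\pi(h_az)\ne h_az$.
\end{enumerate}
The two steps contradict each other.
\end{proof}

For generic $f\in\mathcal F$, every set $\Fix(f^q)$ is finite. This follows from the Kupka--Smale theorem, which holds for non-invertible maps as well \cite{shub}. Theorem \ref{thm:traps} and Lemma \ref{lem:transfer} now give part (iii). This completes the proof of Theorem \ref{thm:main}.

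\section{Coverage of Recurrent Neural Networks}\label{sec:networks}

A statement about generic maps need not hold in a given finite-dimensional family. Ours hold for networks, because an affine change of coordinates can be absorbed into the weights.

Let $F_w:\R^d\to\R^d$ be a fully connected network with at least one hidden layer, a continuous activation and an affine output layer. The vector $w$ lists its weights and biases. We run it recurrently, by $x_{n+1}=F_w(x_n)$. We require the cells to have bounded union, since on unbounded domains there are simulations that tolerate uniform errors \cite{graca}.

\begin{theorem}[Generic Weights]
For every such architecture and generic $w$, the map $F_w$ belongs to no robust CDS of kind (i) or (ii).
\end{theorem}

\begin{proof}
Given $a=(L,v)$, replace the first layer $(W,\beta)$ by $(W(I+L),\,Wv+\beta)$. Replace the output layer $(W',\beta')$ by $((I+L)^{-1}W',\,(I+L)^{-1}(\beta'-v))$. This defines an invertible affine map $w\mapsto w_a$, continuous in $a$, with $F_{w_a}=(F_w)_a$. So the proof of Lemma \ref{lem:transfer} works in weight space. Now apply Theorems \ref{thm:count} and \ref{thm:diagonal}.
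\end{proof}

\section{Quantitative Analysis of Small Traps}

A meagre set can have full measure, so randomly drawn weights need a separate argument.

\subsection{The Minimum Volume of a Stable Trap}

\begin{theorem}[Trap Volume Bound]\label{thm:volume}
Let $f:X\to X$ be continuous, and suppose that its periodic points have volume zero. Let $Q\subset P$ and $\Lambda\subset X$ be compact, and let $\eps>0$. There is $\eta>0$ such that every nonempty compact $C\subset\Lambda$ with $\vol\partial C=0$ and $\vol C<\eta$ satisfies $\Leb(A(C)\cap Q)<\eps$.
\end{theorem}

\begin{proof}
Let $\Lambda_1$ be a compact neighborhood of $\Lambda$, and put $\Lambda_2=\bigcup_{a\in Q}h_a\Lambda_1$.
\begin{enumerate}
    \item \textbf{Two density estimates.} There are constants $\kappa$ and $\kappa_\delta$, for $\delta>0$, such that
    \begin{align}
    \Leb\{a\in Q:h_az\in E\}&\le\kappa\vol E,\label{eq:one}\\
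    \Leb\{a\in Q:|g(h_az)-h_az|\ge\delta,\ h_a^{-1}g(h_az)\in E'\}&\le\kappa_\delta\vol E'.\label{eq:two}
    \end{align}
    These hold for all $z\in\Lambda_1$, all Borel sets $E\subset\Lambda_2$ and $E'\subset\Lambda_1$, and all Borel maps $g:X\to X$. The first follows from compactness, since $a\mapsto h_az$ is a submersion.

    For the second, consider the compact set of triples $(a,z,y)\in Q\times\Lambda_1\times\Lambda_2$ with $|h_az-y|\ge\delta$. By \eqref{eq:open}, near each triple there are coordinates $(x,u,u')$ on $P$, depending smoothly on $z$ and not on $y$, with two properties. First, $x=h_az$. Second, $u\mapsto h_a^{-1}y$ is injective, with Jacobian bounded below uniformly in the other variables. When $x$ and $u'$ are fixed, so is $y=g(x)$. The values of $u$ with $h_a^{-1}y\in E'$ then have measure $O(\vol E')$. Fubini's theorem and a finite cover give \eqref{eq:two}.

    \item \textbf{The map $\pi$ moves a typical boundary point.} If $\vol C$ is small, we can choose $z\in\partial C$ and points $z_j\in\Lambda_1\setminus C$ with $z_j\to z$. Put $D=\{x:\pi(x)\ne x\}$. We claim that $h_az\in D$ for almost every $a\in A(C)\cap Q$.

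    Fix $q$. By \eqref{eq:one}, almost every $a\in Q$ has $f_a^q(z)\ne z$. Applying \eqref{eq:two} with $g=f^q$, $E'=\partial C$ and $\delta\to0$, we find that almost every $a\in Q$ has $f_a^q(z)\notin\partial C$. If such an $a$ satisfies $f_a^q(C)\subset C$, then $f_a^q(z)\in\Int C$. So $f_a^q(z_j)\in C$ for large $j$, and \eqref{eq:pi} gives $h_az_j\in D$.

    Finally, $\mathbf 1_D(h_az_j)\to\mathbf 1_D(h_az)$ in $L^1(Q)$. To see this, approximate $\mathbf 1_D$ in $L^1(\Lambda_2)$ by a continuous function, and bound the error uniformly in $j$ by \eqref{eq:one}. The claim follows on taking the union over $q$.

    \item \textbf{The bound.} Every $a\in A(C)$ has $h_a^{-1}\pi(h_az)\in C$. The claim, together with \eqref{eq:one} and \eqref{eq:two} for $g=\pi$, gives
    \[
    \Leb(A(C)\cap Q)\le\kappa\vol\{x\in\Lambda_2:0<|\pi(x)-x|<\delta\}+\kappa_\delta\vol C .
    \]
\end{enumerate}
The first term does not depend on $C$ and tends to zero with $\delta$. Choose $\delta$ first and then $\eta$.
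\end{proof}

\subsection{The Volume Sandwich}

\begin{corollary}[Finite Stable Memory]\label{cor:sandwich}
In the setting of Theorem \ref{thm:volume}, suppose that $f_a$ simulates $\T$ synchronously, on fixed cells in $\Lambda$, for a set of $a\in Q$ of measure at least $\eps$. Then $\T$ has at most $\vol(\Lambda)/\eta$ periodic configurations.
\end{corollary}

\begin{proof}
Among the cells of $n$ periodic configurations, the smallest has volume at most $\vol(\Lambda)/n$. By Theorem \ref{thm:volume}, its volume is at least $\eta$.
\end{proof}

\begin{corollary}[Almost Every Network]
In Section \ref{sec:networks}, let the activation be real analytic, or piecewise linear with finitely many pieces. For Lebesgue-almost every $w$, the map $F_w$ belongs to no robust CDS of kind (iii).
\end{corollary}

\begin{proof}
For each $q$, the map $(w,x)\mapsto F_w^q(x)-x$ agrees at every point with one of finitely many analytic maps, one for each activation pattern. Each of these equals $-x$ at $w=0$, so its zero set is null. By Fubini's theorem, the periodic points of $F_w$ have volume zero for almost every $w$.

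Fix a machine of kind (iii) and a decoder, and let $\mathcal X$ be the set of weights that give a synchronous simulation. By Corollary \ref{cor:sandwich}, the set $\{a:w_a\in\mathcal X\}$ is null for almost every $w$. By Fubini's theorem again, $\{w:w_a\in\mathcal X\}$ is null for some $a$. Since $w\mapsto w_a$ is invertible and affine, $\mathcal X$ is null. Take the countable union over machines and decoders.
\end{proof}

\section{Scope of the Results}

\subsection{One Real Constant Restores Universality}

Theorem \ref{thm:main} uses the fact that there are countably many decoders. Some such restriction is necessary.

\begin{theorem}[Locally Generic Universality]
Let $2\le r\le\infty$, and allow the encoder and decoder one arbitrary real constant. There is a nonempty open subset of $\Diff^r(S^2)$ in which a generic map robustly simulates every Turing machine, with synchronous slowdown and some time bound $t$.
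\end{theorem}

\begin{proof}
By Newhouse's theorem \cite{newhouse,palis}, there is a nonempty open set in which a generic $f$ has infinitely many attracting periodic orbits. By the Kupka--Smale theorem, we may assume that their periods are unbounded. A \emph{cap} will mean a small closed ball in $S^2$ with rational center and radius. Each cell will be a finite union of caps.

The graph with edges $s\to\T(s)$ has countably many connected components, each with at most one cycle. Give each component its own attracting orbit, whose period is at least the length of the cycle if there is one. We build its cells inside the basin of that orbit, so different components do not interfere.

If there is a cycle, represent it by small disjoint caps around distinct points of the orbit. A suitable iterate of $f$ maps each cap into the next. If there is no cycle, represent one configuration by a cap in the basin that misses the orbit. Now list the remaining configurations so that each is joined by exactly one edge to those already treated. We keep all new cells off the orbit. There are two cases for a new configuration $s$.
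\begin{enumerate}
    \item \textbf{The cell of $\T(s)$ is already built.} Choose $y\in\Int C_{\T(s)}$ off the orbit. Its backward iterates leave every compact subset of the basin. So some $f^{-\tau}(y)$ lies outside all earlier cells. Let $C_s$ be a sufficiently small cap around this point.
    \item \textbf{We have $s=\T(s')$, and the cell of $s'$ is already built.} This occurs only when there is no cycle, so all earlier cells miss the orbit. The sets $f^\tau(C_{s'})$ approach the orbit without meeting it. One of them therefore misses all earlier cells. Let $C_s$ be a finite union of sufficiently small caps covering it.
\end{enumerate}
The cells are disjoint, each is the closure of its interior, and \eqref{eq:sim} holds synchronously.

Store the list of configurations and caps in the digits of one real number. The decoder reads the list until it finds a cap containing its input. The encoder returns the center of the first cap listed for $s$. Both running times are bounded in terms of $s$, and there are finitely many configurations of each length.
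\end{proof}

\subsection{Future Directions}\label{sec:remaining}

If the conjecture is read with no resource bounds at all, one case on closed manifolds remains open. The slowdown must grow faster than every polynomial, it must vary between components of a single cell, and the machine or the time bound must fall outside part (ii). The proof of part (iv) works in any $\Diff^r(M)$ in which periodic points are generically dense in the nonwandering set. A counterexample among diffeomorphisms would therefore disprove the $C^r$ analogue of Pugh's theorem.

We have not treated manifolds with boundary, where a change of coordinates cannot move boundary points inward. We also do not know whether universality can be locally generic when arbitrary real constants are combined with polynomial time bounds.

\section{Conclusion: Universal Computation Is Exceptional}

A generic smooth map of a closed manifold cannot robustly simulate a universal Turing machine with polynomial slowdown, as Cotler and Rezchikov conjectured. Three features of universal machines each give an obstruction.
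\begin{enumerate}
    \item \textbf{Unending Runs (Combinatorial Obstruction):} They would force more visits than time allows.
    \item \textbf{Undecidable Behavior (Computability Obstruction):} It would become decidable by measuring a distance.
    \item \textbf{Unbounded Memory (Geometric Obstruction):} It would require traps too small to be stable.
\end{enumerate}
The last two need no bound on the slowdown. In all three, a small change of coordinates is enough to break the simulation for a given decoder.

\end{document}
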